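\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Testing Gaussian states without the i.i.d.\ assumption,\\ and the spectrum of the Kac walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

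\begin{abstract}
Pure Gaussian states can be tested with a number of copies that does not depend on the number of modes $m$, provided that the copies are independent and identical.
We remove this assumption.
The known tests, applied to a constant number of copies drawn from a batch of $O(m^2)$, remain sound when the batch is in an arbitrary entangled state.
This batch size is optimal against quantum side information.
The proof rests on a general theorem: if a two-copy test has a spectral gap and rejects a random pair with probability $\tau$, then gently testing pairs and discarding those that fail removes only an $O(\tau)$ fraction of the copies, after which the rest pass every test with certainty.
The gap is also necessary for this.
The same theorem determines, within a factor of $8$, the spectral gap of the Kac walk in every irreducible representation of $\SO(n)$.
It follows that random fermionic Gaussian circuits form relative-error $t$-designs after $\Theta\bigl(m\log\binom{m+t}{t}\bigr)$ gates.
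\end{abstract}

\section{Introduction}
Whether a pure state of $m$ bosonic or fermionic modes is Gaussian can be tested with a number of copies that is independent of $m$.
This was shown by Bri\"et, Castro-Silva, Walter and Witteveen~\cite{BCWW} and in the concurrent works~\cite{Iyer,Rad,WL}, following~\cite{Girardi}.
These results concern independent and identically distributed (i.i.d.) copies.
A device that needs to be tested cannot always be trusted to produce such copies.
It may drift, have memory, or be controlled by an adversary.
Since the tests are joint measurements on several copies, entanglement between the copies can help to pass them.
This raises the question of what the tests certify when nothing is assumed about the source.

We consider a \emph{batch} of $n$ systems, which we still call copies, in an arbitrary joint state with a reference system $R$.
The source may always choose a Gaussian state $\phi$ at random and remember its choice.
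So the best one can hope to certify about $k$ of the copies is that they are close to an \emph{ideal state}
\begin{equation}\label{eq:ideal}
  \int \sigma_\phi \ot \phi^{\ot k}\dd\nu(\phi),
\end{equation}
where $\nu$ is a probability measure on pure Gaussian states and the $\sigma_\phi$ are states of $R$.
Our first result is that this can be certified with the same number of measured copies as in the i.i.d.\ case.

\begin{theorem}[Testing Gaussianity from an arbitrary source]\label{thm:main}
There is an absolute constant $C$ such that the following holds for both fermions and bosons.
Let $\eps,\delta\in(0,\frac12)$ and $n\ge C(m^2+\log\frac1\delta)/\eps^2$.
There is a test that measures $O(\frac1{\eps^2}\log\frac1\delta)$ randomly chosen copies from a batch of $n$ and has the following properties.
It always accepts $\phi^{\ot n}$ if $\phi$ is a pure Gaussian state.
If it accepts an arbitrary state of the batch and $R$ with probability at least $\delta$, then conditioned on acceptance, for every $k\le n/4$, the state of $R$ and $k$ random unmeasured copies has squared fidelity at least $1-k\eps^2$ with an ideal state.
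\end{theorem}

\noindent
The tests are those of~\cite{BCWW}, and no energy bound is needed.
Theorem~\ref{thm:main} follows from a robust Gaussian de Finetti theorem: if one round of the test rejects with probability $\tau$, then the error per copy is $O(\tau+m^2/n)$ (Theorems~\ref{thm:fermions} and~\ref{thm:bosons}).
A batch of size $\Omega(m^2/\eps^2)$ is necessary, however many of its copies are measured (Propositions~\ref{prop:lower-f} and~\ref{prop:lower-b}).
This lower bound uses the reference system. We do not determine the optimal batch size when $R$ is absent.

The main step applies to general two-copy tests.
Let $P$ be a projection on two copies that commutes with the swap, and write $P_{ij}$ for $P$ acting on copies $i$ and $j$.

\begin{theorem}[Robustness for entangled inputs from a spectral gap, informal]\label{thm:informal}
Suppose that $\sum_{i<j\le b}(I-P_{ij})$ has spectral gap larger than $1$ for some $b\ge3$.
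Then for every $n\ge b$ there is a filter, built from gentle pairwise tests, with the following property.
On any state of $n$ copies in which a random pair is rejected with probability $\tau$, it discards $O(\tau n)$ copies on average, it changes the statistics of a random copy by $O(\sqrt\tau)$, and the surviving copies pass all pairwise tests with certainty.
The constants depend only on $b$ and the gap.
Conversely, such filters exist only if the gap condition holds.
\end{theorem}

\noindent
For $b=3$, the hypothesis is exactly the one under which~\cite{BCWW} prove robustness for inputs $\psi^{\ot2}$.

That work obtains the gap from the Kac walk in dimension three.
Theorem~\ref{thm:informal} in turn gives new information about the Kac walk on $\SO(n)$, each step of which rotates a random coordinate plane by a uniformly random angle.
Its spectral gap is about $\frac1{2n}$~\cite{CCL,Maslen}.
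We find the gap of its transition operator $K_\pi$ in every irreducible representation $\pi$.

\begin{theorem}[The Kac walk in every representation]\label{thm:kac}
Let $n\ge3$, and let $\pi$ be an irreducible representation of $\SO(n)$ whose highest weight has $k$ nonzero entries. Then
\[
  \frac q8\le 1-\|K_\pi\|\le q,
  \qquad\text{where}\qquad
  q=1-\binom{n-k}{2}\Big/\binom n2\in\Bigl[\frac kn,\frac{2k}n\Bigr].
\]
\end{theorem}

The Kac walk on $\SO(2m)$ is also a random circuit on $m$ fermionic modes, in which each gate rotates a random pair of Majorana operators.

\begin{corollary}[Gaussian designs]\label{cor:design}
For all $m,t\ge2$, the number of gates after which this circuit is a $t$-design for the fermionic Gaussian unitaries, with relative error $\frac12$, is $\Theta\bigl(m\log\binom{m+t}t\bigr)$.
\end{corollary}

\noindent
For fixed $t$ this is $\Theta(m\log m)$, whereas the usual argument from the overall spectral gap gives $O(m^2)$.

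\subsection{Techniques}
The analysis in~\cite{BCWW} moves a state $\psi$ along the gradient flow of the acceptance probability and bounds the length of its path.
For an entangled batch there is no single-copy state to move.
We use a dissipative flow on the whole batch instead.
All pairs are monitored weakly, and a pair that fails the test is discarded.

Let $E$ be the expected number of failing pairs among the survivors.
Its rate of decrease is governed by products $(I-P_{ij})(I-P_{jl})$ of overlapping tests, and the gap condition bounds the sum of these products from below.
So $E$ decays exponentially.
Copies are lost at a rate proportional to $E$, which bounds the total loss.
The squared speed at which single-copy statistics change is controlled by $-\dot E$, as it would be in a gradient flow.
The path length argument of~\cite{BCWW} then bounds their total change.

The filter is used only in the analysis.
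To obtain Theorem~\ref{thm:main}, we hold one copy back and filter the others.
The survivors lie exactly in the span of Gaussian tensor powers, so a covariant measurement on them returns a Gaussian state $\phi$.
By the path length bound, the held-back copy still passes the test with a random survivor with probability $1-O(\tau)$.
This forces it to be close to $\phi$.

To obtain Theorem~\ref{thm:kac}, we run the same flow inside the representation $\pi$, with coordinates in the role of copies.
It ends in a vector fixed by all rotations of the surviving coordinates.
By the branching rule, at least $k$ coordinates must have been discarded, so the rejection probability was $\Omega(k/n)$.

\subsection{Prior work}
The usual way to remove an i.i.d.\ assumption is the quantum de Finetti theorem~\cite{CKMR}.
Its error grows with the dimension of one copy, which is $2^m$ for fermions and infinite for bosons.
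The reduction with logarithmic dependence on the dimension in~\cite{FKMO} is for single-copy measurements.
One can also learn a candidate state and verify it as in~\cite{ZH}, but this measures $\Omega(m^2)$ copies.

Gaussian de Finetti theorems with polynomial dependence on $m$ are known for states that have the Gaussian symmetry exactly; see~\cite{Leverrier} for bosons and~\cite{STT,BSS} for fermions.
Our last step is the covariant measurement argument behind such theorems~\cite{CKMR,Chiribella}.
Combining it directly with the spectral gap gives an error $O(m\sqrt\tau)$, which again calls for $\Omega(m^2)$ measured copies.
The filter is what removes the dependence on $m$ from this term.

Lemma~\ref{lem:knabe} is the finite-size argument of Knabe~\cite{Knabe}, in the form used on the complete graph by Caputo~\cite{Caputo} and by Kaluba, Kielak and Nowak~\cite{KKN}.
There it yields a spectral gap. We keep a term that is dropped in deducing the gap, and interpret it as the energy left after a pair is lost.
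Two-body loss is known to drive systems into symmetric states~\cite{FDTR}, and weak measurements are used to prepare frustration-free ground states in~\cite{GS}.

For the Kac walk on $\SO(n)$, Oliveira~\cite{Oliveira} proved Wasserstein mixing in $O(n^2\log n)$ steps.
Signed permutations of the Majorana operators form an exact Gaussian $3$-design~\cite{WHLB}.
The gates in Corollary~\ref{cor:design} couple arbitrary pairs of Majorana operators, so the depth lower bounds for nearest-neighbour matchgate circuits~\cite{nogo} do not apply.

\section{Preliminaries}
Hilbert spaces are separable, and we write $\phi=|\phi\rangle\langle\phi|$ for a pure state.
The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.
If $\sigma$ is supported on a projection $\Pi$, then $F(\rho,\sigma)^2\le\tr[\Pi\rho]$, with equality for $\sigma\propto\Pi\rho\Pi$.
For a set $\GG$ of pure states on $\HH$ and a state $\rho$ on $R\ot\HH^{\ot k}$, let $F_\GG(\rho)$ be the supremum of its fidelity with states~\eqref{eq:ideal}, where $\nu$ is supported on $\GG$.

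A state on $R\ot\HH^{\ot n}$ is \emph{exchangeable} if its marginal on $\HH^{\ot n}$ is permutation invariant.
Any state becomes exchangeable after a random permutation of the copies, even if the permutation is recorded in $R$.
We write $\rho_{R,k}$ for the marginal on $R$ and the first $k$ copies.

We recall the tests from~\cite{BCWW}.
For fermions, $\HH=(\mathbb C^2)^{\ot m}$ carries Majorana operators $c_1,\dots,c_{2m}$.
The Gaussian unitaries $U_g$, for $g\in\SO(2m)$, come from the spin representation and satisfy $U_gc_jU_g^\dagger=\sum_ig_{ij}c_i$.
The pure Gaussian states are the orbits of the standard basis states.
The test $P$ is the projection onto the kernel of $\sum_jc_j\ot c_j$.

For bosons, $\HH=L^2(\mathbb R^m)$, and $\SO(n)$ acts on $\HH^{\ot n}=L^2(\mathbb R^{n\times m})$ by rotating the copies.
The test $P_0$ for mean-zero Gaussian states is the projection onto the $\SO(2)$-invariant vectors.
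Let $V$ be the rotation of two copies by $\pi/4$.
The \emph{difference output} of a pair is the second tensor factor after $V^\dagger$ is applied.
The test for coherent states is $Q=V(I\ot|0\rangle\langle0|)V^\dagger$.
The test for general Gaussian states acts on four copies, and applies $P_0$ to the difference outputs of two pairs.
Each test accepts identical copies of a state in its class with certainty, and $P$, $P_0$ and $Q$ commute with the swap.

\begin{fact}[{\cite[Thm.~4.1, proofs of Thms.~5.2 and~6.4, Lem.~6.6]{BCWW}; see also~\cite{CCL}}]\label{fact:gap}
In any unitary representation of $\SO(3)$, let $P_{ij}$ project onto the vectors fixed by the rotations of the $ij$-plane.
Then $\frac13(P_{12}+P_{13}+P_{23})$ has spectrum in $[0,\frac7{12}]\cup\{1\}$.
The same holds for the tests $P$ and $P_0$ on three copies.
For $Q$, the spectrum lies in $[0,\frac12]\cup\{1\}$.
\end{fact}

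\section{Robustness of property tests from particle loss}\label{sec:loss}
For each two-element set $e\subseteq[n]$, let $h_e$ be a projection on a common Hilbert space.
We assume that $h_e$ and $h_f$ commute whenever $e\cap f=\emptyset$.
For a two-copy test, we take $h_{ij}=I-P_{ij}$ on $R\ot\HH^{\ot n}$.
For $A\subseteq[n]$ we always write $a=|A|$.
Let $H_A=\sum_{e\subseteq A}h_e$, and let $\Pi_A$ be the projection onto $\ker H_A$.
The \emph{rejection rate} of a state $\rho$ is $\tau=\tr[H_{[n]}\rho]/\binom n2$.

Let $3\le b\le n$ and $0<\kappa\le\frac12$.
We call the projections \emph{$(b,\kappa)$-gapped} if
\begin{equation}\label{eq:gap}
  H_B^2\ge\bigl(1+\kappa(b-2)\bigr)H_B\qquad\text{whenever }|B|=b.
\end{equation}
For $b=3$, a spectrum in $[0,\alpha]\cup\{1\}$ as in Fact~\ref{fact:gap} gives $\kappa=2-3\alpha$.
Thus $P$ and $P_0$ are $(3,\frac14)$-gapped, and $Q$ is $(3,\frac12)$-gapped.
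We assume~\eqref{eq:gap} throughout this section, except in Proposition~\ref{prop:converse}.

\subsection{The filter}
Sort the terms of $H_A^2$ by the overlap of the two pairs:
\[
  H_A^2=H_A+W_A+Z_A,\qquad
  W_A=\sum_{\substack{e,f\subseteq A\\|e\cap f|=1}}h_eh_f,\qquad
  Z_A=\sum_{e\subseteq A}h_eH_{A\setminus e}h_e\ge0.
\]
Put $p_a=\frac{a-b}{a-3}$ for $a\ge b+2$, and $p_b=p_{b+1}=0$. For $a\ge b$, define $D_A=H_A^2-p_aZ_A$.

\begin{lemma}\label{lem:knabe}
If $a\ge b$, then $D_A\ge(1+\kappa(a-2))H_A\ge\kappa aH_A$. In particular, $H_A\ge\kappa a(I-\Pi_A)$.
\end{lemma}
\begin{proof}
For $a=b$ the first inequality is~\eqref{eq:gap}.
For $a>b$, sum the inequality $W_B+Z_B\ge\kappa(b-2)H_B$ over all $b$-element subsets $B$ of $A$. This gives
\[
  \binom{a-3}{b-3}W_A+\binom{a-4}{b-4}Z_A\ge\kappa(b-2)\binom{a-2}{b-2}H_A,
\]
where the second coefficient is zero if $b=3$.
Equivalently, $W_A+\frac{b-3}{a-3}Z_A\ge\kappa(a-2)H_A$.
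Since $1-p_a\ge\frac{b-3}{a-3}$ and $Z_A\ge0$, the first inequality follows.
The second uses $\kappa\le\frac12$.
The last claim follows from $H_A^2\ge D_A\ge\kappa aH_A$.
\end{proof}

Given a state $\rho$, we define operators $\rho_A(t)$, for $a\ge b$ and $t\ge0$, by
\begin{equation}\label{eq:flow}
  \dot\rho_A=-\frac1{2a}\{H_A,\rho_A\}+J_A,\qquad
  J_A=\frac{p_{a+2}}{a+2}\sum_{e\cap A=\emptyset}h_e\,\rho_{A\cup e}\,h_e .
\end{equation}
Initially $\rho_{[n]}=\rho$ and all other $\rho_A$ vanish.
Here $A$ is the set of survivors, and each pair in $A$ is monitored at rate $1/a$.
When a pair fails, we discard it and continue with probability $p_a$. Otherwise we abort and discard everything.
For $b=3$, the process aborts only when fewer than three copies would remain.

A \emph{filter} is a quantum instrument with outcomes $A\subseteq[n]$, whose Kraus operators lie in the von Neumann algebra generated by the $h_e$, and whose unnormalized output $\rho_A$ for the outcome $A$ is supported on $\Pi_A$.

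\begin{lemma}\label{lem:limit}
The limits $\rho_A=\lim_{t\to\infty}\rho_A(t)$ exist in trace norm.
Together with the outcome $A=\emptyset$ for the aborted runs, they define a filter.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:flow} is a finite linear system with bounded coefficients.
With $S_t=e^{-tH_A/(2a)}$, its solution satisfies
\[
  \rho_A(t)=S_t\,\rho_A(0)\,S_t+\int_0^tS_{t-u}\,J_A(u)\,S_{t-u}\dd u .
\]
By downward induction on $a$, the map $\rho\mapsto\rho_A(t)$ is completely positive, with Kraus operators in the required algebra.
Taking traces in~\eqref{eq:flow} gives $\frac1a\int_0^\infty\tr[H_A\rho_A(t)]\dd t\le\tr\rho_A(0)+\int_0^\infty\tr J_A\dd t$.
By the same induction, every $\int_0^\infty\tr J_A\dd t$ is finite.
Lemma~\ref{lem:knabe} shows that $S_t\to\Pi_A$ in norm.
By dominated convergence, $\rho_A(t)$ converges to $\Pi_A\bigl(\rho_A(0)+\int_0^\infty J_A\dd t\bigr)\Pi_A$.
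Finally, $\rho_\emptyset=\int_0^\infty\sum_A\frac{1-p_a}{a}\sum_{e\subseteq A}h_e\rho_A(t)h_e\dd t$ accounts for the missing trace.
\end{proof}

Let $O_1,\dots,O_n$ be operators with $0\le O_j\le I$, such that $O_j$ commutes with $h_e$ whenever $j\notin e$.
We call them \emph{one-copy effects}.
For example, $O_j$ may act jointly on copy $j$ and on $R$.
Write $O_A=\sum_{j\in A}O_j$.
We follow three quantities along the flow:
\[
  E(t)=\sum_A\tr[H_A\rho_A(t)],\qquad
  M(t)=\sum_Aa(a-1)\tr\rho_A(t),\qquad
  Y(t)=\sum_A(a-1)\tr[O_A\rho_A(t)].
\]

\begin{lemma}\label{lem:ode}
We have $\dot E\le-\kappa E$, \ $\dot M\ge-(b+1)E$, \ and \ $\dot Y\le\sqrt{-2Y\dot E}$.
\end{lemma}
\begin{proof}
For any bounded operators $X_A$, equation~\eqref{eq:flow} gives
\begin{equation}\label{eq:heis}
  \frac{\mathrm d}{\mathrm dt}\sum_A\tr[X_A\rho_A]
  =\sum_A\frac1a\sum_{e\subseteq A}\tr\Bigl[\bigl(p_ah_eX_{A\setminus e}h_e-\tfrac12\{h_e,X_A\}\bigr)\rho_A\Bigr].
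\end{equation}
For $X_A=H_A$ we get $\dot E=-\sum_A\frac1a\tr[D_A\rho_A]$, which is at most $-\kappa E$ by Lemma~\ref{lem:knabe}.

For $X_A=a(a-1)I$ we get
\[
  \dot M=-\sum_A\frac{a(a-1)-p_a(a-2)(a-3)}{a}\,\tr[H_A\rho_A].
\]
The numerator equals $(b+1)a-2b$ if $a\ge b+2$, and is at most $ba$ otherwise. This proves the second claim.

Now take $X_A=(a-1)O_A$.
The positive operators $h_e$ and $O_{A\setminus e}$ commute, and $p_a(a-3)\le a-1$. Hence
\[
  p_ah_eX_{A\setminus e}h_e-\tfrac12\{h_e,X_A\}\le-\tfrac{a-1}2\{h_e,O_e\}.
\]
Let $G_{A,j}$ be the sum of the $h_e$ with $j\in e\subseteq A$.
By~\eqref{eq:heis}, the Cauchy--Schwarz inequality and $O_j^2\le O_j$,
\[
  \dot Y\le\sum_A\frac{a-1}a\sum_{j\in A}\bigl|\tr[G_{A,j}O_j\rho_A]\bigr|
  \le\sqrt Y\,\Bigl(\sum_A\frac1a\sum_{j\in A}\tr[G_{A,j}^2\rho_A]\Bigr)^{1/2}.
\]
We have $\sum_jG_{A,j}^2=2H_A+W_A\le2D_A$, since $H_A+W_A\le D_A$ and $H_A\le D_A$.
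So the sum in parentheses is at most $-2\dot E$.
\end{proof}

Let $\omega_a=\binom a2/\binom n2$ be the fraction of all pairs that lie in a given set of size $a$.

\begin{theorem}[Robustness for entangled inputs from a spectral gap]\label{thm:filter}
Let the projections be $(b,\kappa)$-gapped, and set $C_1=\frac{b+1}{2\kappa}$.
For every state $\rho$ with rejection rate $\tau$, the outputs of the filter in Lemma~\ref{lem:limit} satisfy
\begin{equation}\label{eq:survive}
  \sum_A\omega_a\tr\rho_A\ge1-C_1\tau .
\end{equation}
In particular, at most $C_1\tau n$ copies are discarded on average.
Moreover, for all one-copy effects,
\begin{equation}\label{eq:stable}
  \Bigl(\sum_{A\ne\emptyset}\frac{\omega_a}a\tr[O_A\rho_A]\Bigr)^{1/2}
  \le\Bigl(\frac1n\tr[O_{[n]}\rho]\Bigr)^{1/2}+\sqrt{\tau/\kappa}.
\end{equation}
\end{theorem}
\begin{proof}
We have $M(0)=n(n-1)$ and $E(0)=\frac12\tau n(n-1)$.
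By Lemma~\ref{lem:ode},
\[
  M(0)-M(\infty)\le(b+1)\int_0^\infty E\dd t\le\frac{b+1}\kappa E(0).
\]
This is~\eqref{eq:survive}, and the next claim follows from $\omega_a\le a/n$.

As long as $E>0$, the inequality $-\dot E\ge\kappa E$ gives $\sqrt{-\dot E}\le-\dot E/\sqrt{\kappa E}$.
Once $E$ vanishes, it stays zero.
Hence $\int_0^\infty\sqrt{-\dot E}\dd t\le2\sqrt{E(0)/\kappa}$.
For every $\eta>0$, the derivative of $\sqrt{Y+\eta}$ is at most $\sqrt{-\dot E/2}$.
Integrating and letting $\eta\to0$, we obtain
\[
  \sqrt{Y(\infty)}\le\sqrt{Y(0)}+\sqrt{2E(0)/\kappa}.
\]
Dividing by $\sqrt{n(n-1)}$ gives~\eqref{eq:stable}.
\end{proof}

Applying~\eqref{eq:stable} to both $O_j$ and $I-O_j$, and using~\eqref{eq:survive}, shows that the statistics of a random copy change by $O(\sqrt\tau)$.
The following converse completes the proof of Theorem~\ref{thm:informal}.

\begin{proposition}\label{prop:converse}
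Suppose that, for all large $n$, a two-copy test has a filter that discards at most $C\tau n$ copies on average from every state with rejection rate $\tau$.
Then the test is $(b,\kappa)$-gapped for some $b$ and $\kappa$.
\end{proposition}
\begin{proof}
The projection $\Pi_{[n]}$ commutes with every $h_e$, and hence with the Kraus operators.
So a state orthogonal to $\Pi_{[n]}$ never yields the outcome $[n]$, and it must have $C\tau n\ge1$.
Thus the gap of $H_{[n]}$ is at least $\frac{n-1}{2C}$, which exceeds $1$ for large $n$.
\end{proof}

\subsection{A robust de Finetti theorem}
Consider a two-copy test and a set $\GG$ of pure states.
We say that they have \emph{estimation constant} $s\ge1$ if there are a measure $\mu$ on $\GG$ and numbers $d_a>0$ such that, for all integers $a>s$,
\begin{equation}\label{eq:resolution}
  \Pi_{[a]}=d_a\int\phi^{\ot a}\dd\mu(\phi)
  \qquad\text{and}\qquad
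  \frac{d_a}{d_{a+1}}\ge1-\frac sa .
\end{equation}
A measurement with outcome $\phi\in\GG$ \emph{predicts} an unmeasured copy \emph{with error $\eta$} if a subsequent measurement $\{\phi,I-\phi\}$ on that copy gives the first outcome with overall probability at least $1-\eta$.

\begin{proposition}\label{prop:predict}
Let the test be $(b,\kappa)$-gapped with estimation constant $s$, and set $C_2=C_1+(1+\kappa^{-1/2})^2/\kappa$.
For $n\ge b$ there is a measurement on copies $1,\dots,n$ that predicts copy $0$ with error $C_2\tau+s/n$, in every state in which each pair of the copies $0,\dots,n$ is rejected with probability at most $\tau$.
\end{proposition}
\noindent
For $b=3$, we have $C_2=44$ if $\kappa=\frac14$, and $C_2\le16$ if $\kappa=\frac12$.
\begin{proof}
Run the filter on copies $1,\dots,n$.
If $a>s$ copies survive, measure them with $d_a\phi^{\ot a}\dd\mu(\phi)$, which is a measurement on the range of $\Pi_A$.
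Otherwise output a fixed element of $\GG$.
Write $A'=A\cup\{0\}$.
By~\eqref{eq:resolution}, an outcome $A$ with $a>s$ contributes $\frac{d_a}{d_{a+1}}\tr[\Pi_{A'}\rho_A]$ to the success probability.
Since $\omega_a\le1$ and $\omega_a/a\le1/n$, the success probability is at least
\begin{equation}\label{eq:success}
  \sum_{A\ne\emptyset}\omega_a\Bigl(1-\frac sa\Bigr)\tr[\Pi_{A'}\rho_A]
  \ge\sum_A\omega_a\tr\rho_A-\sum_A\omega_a\tr[(I-\Pi_{A'})\rho_A]-\frac sn .
\end{equation}
The operators $O_j=h_{0j}$ are one-copy effects, and $H_{A'}=H_A+O_A$.
Lemma~\ref{lem:knabe} applies to $A'$, and $H_A\rho_A=0$. Therefore
\[
  \tr[(I-\Pi_{A'})\rho_A]\le\frac1{\kappa a}\tr[O_A\rho_A].
\]
By~\eqref{eq:stable}, the second sum on the right of~\eqref{eq:success} is at most $(\sqrt\tau+\sqrt{\tau/\kappa})^2/\kappa$.
By~\eqref{eq:survive}, the first is at least $1-C_1\tau$.
\end{proof}

Prediction and closeness to an ideal state are related as follows.

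\begin{lemma}\label{lem:ideal}
Let $\rho$ be a state on $R\ot\HH^{\ot n}$.
\begin{enumerate}[(i),itemsep=0pt]
\item If a measurement on copies $k+1,\dots,n$ predicts each of the first $k$ copies with error $\eta$, then there is an ideal state $\sigma$ with $F(\rho_{R,k},\sigma)^2\ge1-k\eta$.
\item If $\rho$ is pure and $F_\GG(\rho_{R,1})^2>1-\eta$, then some measurement on copies $2,\dots,n$ predicts copy $1$ with error $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume $k\eta<1$.
Let $\nu$ be the law of the outcome, and let $\rho_\phi$ be the conditional state of $R$ and the first $k$ copies.
Put $q_\phi=\tr[(I\ot\phi^{\ot k})\rho_\phi]$.
By the union bound, $q=\int q_\phi\dd\nu\ge1-k\eta$.
Projecting $\rho_\phi$ onto $I\ot\phi^{\ot k}$ gives a state $\sigma_\phi\ot\phi^{\ot k}$ whose fidelity with $\rho_\phi$ is $\sqrt{q_\phi}$.
Let $\sigma$ be the mixture of these states with weights $(q_\phi/q)\dd\nu$.
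By strong concavity of the fidelity, $F(\rho_{R,k},\sigma)\ge\int\sqrt{q_\phi/q}\,\sqrt{q_\phi}\dd\nu=\sqrt q$.

(ii) By continuity, some finite mixture $\sigma=\sum_x\nu_x\,\sigma_x\ot\phi_x$ has squared fidelity above $1-\eta$ with $\rho_{R,1}$.
Extend $\sigma$ by a register that holds $x$.
By Uhlmann's theorem, $\rho_{R,1}$ has an extension with the same fidelity.
Since $\rho$ is pure, this extension is obtained by a channel on copies $2,\dots,n$.
The extension of $\sigma$ is supported on the projection $\sum_xI\ot\phi_x\ot|x\rangle\langle x|$, so the extension of $\rho_{R,1}$ has weight at least $1-\eta$ there.
Apply the channel, measure $x$, and output $\phi_x$.
\end{proof}

\begin{theorem}[Robust de Finetti theorem]\label{thm:definetti}
Let the test be $(b,\kappa)$-gapped with estimation constant $s$.
If $\rho$ is an exchangeable state of $n\ge2b$ copies with rejection rate $\tau$, then for all $k\le n/2$,
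\[
  F_\GG(\rho_{R,k})^2\ge1-k\Bigl(C_2\tau+\frac{2s}n\Bigr).
\]
\end{theorem}
\begin{proof}
Apply the measurement of Proposition~\ref{prop:predict} to the last $n-k$ copies, and use Lemma~\ref{lem:ideal}(i).
\end{proof}

Finally, a standard sampling argument bounds the rejection rate after a successful run.

\begin{lemma}\label{lem:sample}
Apply a test on $r$ copies to the first $T$ blocks of $r$ copies of an exchangeable state, where $1\le T\le\frac12\lfloor n/r\rfloor$.
Suppose that all $T$ blocks pass with probability at least $\delta$.
Conditioned on this event, the other copies are exchangeable, and a block of them is rejected with probability at most $\frac2T\log\frac1\delta$.
\end{lemma}
\begin{proof}
Exchangeability is clear.
Imagine testing all $N=\lfloor n/r\rfloor$ blocks, and let $K$ be the number that fail.
Given $K$, the failing blocks form a uniformly random subset, so the first $T$ pass with probability at most $e^{-KT/N}$.
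Hence $\EE[e^{KT/N}\mid\text{pass}]\le1/\delta$.
By Jensen's inequality, $\EE[K\mid\text{pass}]\le\frac NT\log\frac1\delta$.
The next block fails with conditional probability $\EE[K\mid\text{pass}]/(N-T)$, and $N-T\ge N/2$.
\end{proof}

\section{Spectral gaps for the Kac walk}
Let $\pi$ be a unitary representation of $\SO(n)$, and let $P_{ij}$ project onto the vectors fixed by the rotations of the $ij$-plane.
The transition operator of the Kac walk is $K_\pi=\binom n2^{-1}\sum_{i<j}P_{ij}$.

\begin{proof}[Proof of Theorem~\ref{thm:kac}]
The projections $h_{ij}=I-P_{ij}$ commute for disjoint pairs.
They are $(3,\frac14)$-gapped by Fact~\ref{fact:gap}, so $C_1=8$.
The kernel of $H_A$ consists of the vectors fixed by the copy of $\SO(a)$ acting on the coordinates in $A$.
Also, $1-\|K_\pi\|$ is the smallest rejection rate of a state.

We use the branching rule~\cite[\S8.1]{GW}.
The restriction to $\SO(n-1)$ of the representation with highest weight $\lambda$ contains exactly the highest weights $\lambda'$ with $\lambda_1\ge\lambda_1'\ge\lambda_2\ge\lambda_2'\ge\cdots$, where the last entry of this chain is taken in absolute value.
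So one restriction lowers the number of nonzero entries by at most one.
For $\lambda\ne0$, the choice $\lambda_i'=|\lambda_{i+1}|$ lowers it by exactly one.
Hence, for $a\ge2$, the representation $\pi$ has a nonzero $\SO(a)$-fixed vector if and only if $a\le n-k$.

A unit vector fixed by $\SO(n-k)$ has rejection rate at most $1-\omega_{n-k}=q$.
Conversely, run the filter on any state with rejection rate $\tau$.
Then $\rho_A=0$ whenever $a>n-k$.
So~\eqref{eq:survive} gives $1-8\tau\le\omega_{n-k}$, that is, $\tau\ge q/8$.
\end{proof}

\subsection{Random fermionic Gaussian circuits}
Consider a circuit of $L$ independent gates $e^{\theta c_ic_j/2}$, with $i<j$ and $\theta\in[0,2\pi)$ uniformly random.
It implements $U_g$, where $g$ is the position of the Kac walk on $\SO(2m)$ after $L$ steps.
Let $\Phi_L$ be the average of the channel $X\mapsto U_g^{\ot t}XU_g^{\dagger\ot t}$, and let $\Phi$ be its average over the Haar measure on $\SO(2m)$.
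As in~\cite{BHH}, the circuit is a \emph{$t$-design with relative error $\eps$} if $(1+\eps)\Phi-\Phi_L$ and $\Phi_L-(1-\eps)\Phi$ are completely positive.

\begin{theorem}\label{thm:design}
Let $m\ge2$, $t\ge1$ and $0<\eps\le1$.
Put $B=\binom{2m+t}t$, $\ell=\lfloor t/2\rfloor$ and $N=\binom{2m-1+\ell}{\ell}$.
The circuit is a $t$-design with relative error $\eps$ if $L\ge16m\log(2B^2/\eps)$.
It is not one if $L<(m-1)\log(N/2)$.
\end{theorem}
\noindent
For $t\ge2$, both $\log B$ and $\log(N/2)$ are of order $\log\binom{m+t}t$, so this proves Corollary~\ref{cor:design}.
\begin{proof}
Conjugation by $U_g$ acts on products of Majorana operators as $g$ acts on the exterior algebra of $\mathbb C^{2m}$.
The weights of that representation have entries in $\{0,\pm1\}$.
So conjugation by $U_g^{\ot t}$ involves only the set $\mathcal I$ of irreducible representations with $\lambda_1\le t$.
Define
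\[
  f(g)=\sum_{\pi\in\mathcal I}\dim(\pi)\tr[K_\pi^L\,\pi(g)^\dagger].
\]
This function is real, because $\mathcal I$ is closed under complex conjugation.
By Schur orthogonality, $\int f(g)\pi(g)\dd g=K_\pi^L$ for $\pi\in\mathcal I$.
Hence $\Phi_L$ is the Haar average of the same channels with weight $f$, and it suffices to show that $|f-1|\le\eps$.

A representation whose highest weight has $k$ nonzero entries occurs in $\bigotimes_{i\le k}\Sym^{|\lambda_i|}(\mathbb C^{2m})$.
So those in $\mathcal I$ all occur in $\bigl(\bigoplus_{j\le t}\Sym^j(\mathbb C^{2m})\bigr)^{\ot k}$, and their dimensions sum to at most $B^k$.
By Theorem~\ref{thm:kac}, they have $\|K_\pi\|\le e^{-k/(16m)}$. Therefore
\[
  |f-1|\le\sum_{\pi\in\mathcal I,\ \pi\ne1}\dim(\pi)^2\|K_\pi\|^L
  \le\sum_{k\ge1}\bigl(B^2e^{-L/(16m)}\bigr)^k\le\sum_{k\ge1}(\eps/2)^k\le\eps .
\]

For the lower bound, suppose that the circuit is a $t$-design, and hence a $2\ell$-design.
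The complex conjugates of the $c_j$ satisfy the same anticommutation relations as the $c_j$.
So $\overline{U_g}$ is conjugate to $U_g$ by a fixed unitary.
Both $g_{ij}=2^{-m}\tr[c_iU_gc_jU_g^\dagger]$ and $1=2^{-m}\tr[U_gU_g^\dagger]$ are therefore quadratic forms in $U_g$.
It follows that every polynomial $z(g)$ of degree at most $\ell$ is a linear function of $U_g^{\ot2\ell}$.
Then $|z(g)|^2$ is a positive linear functional of the Choi operator of the channel, so $\EE|z|^2\le2\int|z|^2\dd g$.

The homogeneous polynomials of degree $\ell$, restricted to the unit sphere of $\mathbb R^{2m}$, form a rotation-invariant space of dimension $N$.
Let $z(g)$ be its reproducing kernel evaluated at $(e_1,ge_1)$.
Then $\int|z|^2\dd g=N$, and $z(g)=N$ whenever $ge_1=e_1$.
With probability $(1-1/m)^L$, no gate involves $c_1$.
Thus $(1-1/m)^LN^2\le2N$, which gives $L\ge(m-1)\log(N/2)$.
\end{proof}

\subsection{An example with larger blocks}
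Allowing $b>3$ means that no sharp numerical estimate of the gap is needed.
To illustrate this, consider the walk on $\SL_n(\mathbb F_2)$ that applies a uniformly random invertible $2\times2$ matrix to a random pair of rows.
For the closely related walk by random row additions, Ben-Hamou~\cite{BenHamou} proved a mixing time bound of $O(n^2\log n)$.

\begin{corollary}
The number of steps after which the density of this walk is everywhere within $\frac12$ of $1$ is $\Theta(n^2)$.
\end{corollary}
\begin{proof}
Let $x_{ij}$ be the elementary transvections.
By Kassabov's theorem~\cite{Kassabov}, $\sum_{i\ne j\le b}(I-\pi(x_{ij}))$ has gap $\Omega(b)$ in every unitary representation $\pi$ of $\SL_b(\mathbb F_2)$.
Let $I-h_{ij}$ project onto the vectors fixed by $x_{ij}$ and $x_{ji}$.
Then $h_{ij}\ge\frac12(I-\pi(x_{ij}))$, so~\eqref{eq:gap} holds with absolute constants $b$ and $\kappa$.

For irreducible $\pi$, let $k$ be least such that $\pi$ has a nonzero $\SL_{n-k}$-fixed vector.
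As above, \eqref{eq:survive} bounds the norm of the transition operator in $\pi$ by $1-k/(C_1n)$.
The dimensions of the representations with a given $k$ sum to at most the index $[\SL_n:\SL_{n-k}]\le4^{nk}$.
After $L$ steps, the density thus differs from $1$ by at most $\sum_{k\ge1}16^{nk}e^{-Lk/(C_1n)}$. This gives the upper bound.
For the lower bound, the walk lies in $\SL_{n-1}$, a subgroup of index at least $2^n$, with probability at least $(1-2/n)^L$.
\end{proof}

\section{Testing fermionic Gaussian states}
In this section $\GG$ is the set of pure fermionic Gaussian states, and the test is $P$.
The next lemma is known; see, e.g.,~\cite{STT}. We include the standard argument.

\begin{lemma}\label{lem:f-res}
Equation~\eqref{eq:resolution} holds with $s=m^2$, where $\mu$ is the uniform probability measure on $\GG$ and
\[
  d_a=2\prod_{0\le i<j\le m-1}\frac{a+i+j}{i+j}.
\]
The formula for $\Pi_{[a]}$ holds for all $a\ge2$.
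\end{lemma}
\begin{proof}
The range of $P$ is the span of the vectors $|\phi\rangle^{\ot2}$ with $\phi\in\GG$; see~\cite[Lem.~A.1]{MCT} and~\cite[\S5.1]{BCWW}.
So $\ker H_{[a]}$ splits into a part where all copies are even and a part where all are odd.
Each parity sector of $\HH$ is a half-spin representation, with highest weight $\lambda$, say.
Its Gaussian states are the orbit of the highest weight vector.

The quadratic Casimir operator on $a$ copies is, up to an additive constant, the sum of the Casimir operators on all pairs.
On $\ker H_{[a]}$, each of these takes the same value as on $|\phi\rangle^{\ot a}$.
So the total Casimir operator takes its value for the highest weight $a\lambda$.
This value is attained only on the irreducible component generated by $|\phi\rangle^{\ot a}$.
By Weyl's formula, that component has dimension $d_a/2$.
Schur's lemma now gives the formula for $\Pi_{[a]}$.
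Finally, $d_a/d_{a+1}=\prod_{i<j}\bigl(1-\frac1{a+1+i+j}\bigr)\ge1-m^2/a$.
\end{proof}

Theorem~\ref{thm:definetti} now yields the following.

\begin{theorem}\label{thm:fermions}
Let $\rho$ be an exchangeable state of $n\ge6$ copies with rejection rate $\tau$. For all $k\le n/2$,
\[
  F_\GG(\rho_{R,k})^2\ge1-k\Bigl(44\tau+\frac{2m^2}n\Bigr).
\]
\end{theorem}

\noindent
Taking $\rho=\psi^{\ot n}$, $k=1$ and $n\to\infty$ recovers~\cite[Thm.~5.2]{BCWW}, with $44$ in place of $8$.

\begin{proof}[Proof of Theorem~\ref{thm:main} for fermions]
Permute the batch at random, test the first $T=\lceil\frac{200}{\eps^2}\log\frac1\delta\rceil$ pairs, and accept if all of them pass.
Identical Gaussian copies are always accepted.
If $C$ is large enough, then Lemma~\ref{lem:sample} applies and at least $n/2$ copies remain.
Conditioned on acceptance, their rejection rate is at most $\eps^2/100$.
Theorem~\ref{thm:fermions} bounds the error per copy by $0.44\eps^2+4m^2/n<\eps^2$.
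\end{proof}

\begin{proposition}\label{prop:lower-f}
There is $c>0$ such that the following holds for $m\ge2$, $\eps^2\le c$ and $3\le n\le cm^2/\eps^2$.
Some purification $\rho$ of a mixture of states $\phi^{\ot n}$, with $\phi\in\GG$, satisfies $F_\GG(\rho_{R,1})^2<1-\eps^2$.
\end{proposition}
\noindent
Any test that always accepts identical Gaussian copies accepts this state with certainty, and so leaves the state of $R$ and a held-back copy unchanged.
Hence the dependence of the batch size on $m$ and $\eps$ in Theorem~\ref{thm:main} is optimal.
\begin{proof}
Purify $\int\phi^{\ot n}\dd\mu=\Pi_{[n]}/d_n$.
If the claim fails, Lemma~\ref{lem:ideal}(ii) gives a measurement on $n-1$ copies that predicts the remaining one with error $2\eps^2$.
Since $\Pi_{[n]}\le\Pi_{[n-1]}\ot I$ and $\tr\Pi_{[n-1]}=d_{n-1}$, its success probability is at most
\[
  \frac{d_{n-1}}{d_n}\le\exp\Bigl(-\frac{m(m-1)}{2(n+2m)}\Bigr)\le\exp\Bigl(-\frac{\eps^2}{8c}\Bigr).
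\]
For small $c$ this is less than $1-2\eps^2$, a contradiction.
\end{proof}

\section{Testing bosonic Gaussian states}
Now let $\GG$ be the set of all pure bosonic Gaussian states, and $\GG^0$ the subset with mean zero.
The estimation constants again follow from classical results.

\begin{lemma}\label{lem:b-res}
The test $P_0$ and the set $\GG^0$ have estimation constant $4m^2$.
The test $Q$ and the set of coherent states have estimation constant $m$.
\end{lemma}
\begin{proof}
Let $a>4m^2$.
For $P_0$, the kernel of $H_{[a]}$ consists of the $\SO(a)$-invariant functions in $L^2(\mathbb R^{a\times m})$.
Since $a>m$, they are also $\mathrm O(a)$-invariant.
By Kashiwara--Vergne duality~\cite{KV}, they form an irreducible representation of the metaplectic group.
It contains the vacuum, whose orbit consists of the states $\phi^{\ot a}$ with $\phi\in\GG^0$.

The states in $\GG^0$ are parametrized by the complex symmetric $m\times m$ matrices $\Omega$ with $\|\Omega\|<1$.
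In this parametrization $|\langle0|\phi\rangle|^2=\det(I-\Omega\bar\Omega)^{1/2}$, and the invariant measure $\mu$ has density $\det(I-\Omega\bar\Omega)^{-m-1}$.
Hua's integral~\cite[\S2.3]{Hua} gives, for $a>2m$ and a suitable normalization of $\mu$,
\[
  \int|\langle0|\phi\rangle|^{2a}\dd\mu(\phi)=\frac1{d_a},\qquad d_a=\prod_{1\le i\le j\le m}(a-i-j).
\]
So the representation is square integrable, and the orthogonality relations for such representations give $\Pi_{[a]}=d_a\int\phi^{\ot a}\dd\mu$.
Since $a+1-2m\ge a/2$, we have $d_a/d_{a+1}\ge1-m(m+1)/a$.

For $Q$, rotate the $a$ copies so that the first one is their normalized sum.
Then $\Pi_{[a]}$ becomes $I\ot|0\rangle\langle0|^{\ot(a-1)}$, and $|\alpha\rangle^{\ot a}$ becomes $|\sqrt a\,\alpha\rangle\ot|0\rangle^{\ot(a-1)}$.
The usual resolution of the identity by coherent states gives~\eqref{eq:resolution} with $d_a=a^m$.
\end{proof}

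Thus Theorem~\ref{thm:definetti} holds for mean-zero Gaussian states with error $44\tau+8m^2/n$ per copy, and for coherent states with error $16\tau+2m/n$.
As in~\cite{BCWW}, the general case combines these two.
Here we first predict the covariance and then the mean.

\begin{theorem}\label{thm:bosons}
Let $\rho$ be an exchangeable state of $n\ge24$ copies, and suppose that the four-copy test rejects with probability $\tau$. For all $k\le n/2$,
\[
  F_\GG(\rho_{R,k})^2\ge1-k\Bigl(704\tau+\frac{1100m^2}n\Bigr).
\]
\end{theorem}
\begin{proof}
Among the last $n-k$ copies, fix $n_1=\lfloor n/8\rfloor$ disjoint pairs and $n_2=\lfloor n/4\rfloor$ further copies.
Apply the measurement of Proposition~\ref{prop:predict}, for the test $P_0$, to the difference outputs of the $n_1$ pairs.
Its outcome is a state $|\gamma\rangle=U_\gamma|0\rangle$ in $\GG^0$, where we take $U_\gamma$ to be the Gaussian unitary of a positive symplectic matrix.

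Let $i$ and $j$ be two copies outside these pairs.
By exchangeability, $P_0$ rejects the difference outputs of any two disjoint pairs with probability $\tau$.
So $\gamma$ predicts the difference output of $(i,j)$ with error $\eta_1=44\tau+4m^2/n_1$.
That difference output is found in the state $\gamma$ exactly when $(i,j)$ passes the test
\[
  Q_\gamma=V(I\ot\gamma)V^\dagger=U_\gamma^{\ot2}\,Q\,U_\gamma^{\dagger\ot2},
\]
where we used that $V$ commutes with $U_\gamma^{\ot2}$.
Conditioned on $\gamma$, the copies outside the $n_1$ pairs are still exchangeable.
Their rejection rate $\tau_\gamma$ for the test $Q_\gamma$ thus satisfies $\EE\,\tau_\gamma\le\eta_1$.

Now apply $U_\gamma^\dagger$ to each of the $n_2$ further copies, followed by the measurement of Proposition~\ref{prop:predict} for the test $Q$.
If it returns the coherent state $|\alpha\rangle$, output $U_\gamma|\alpha\rangle\in\GG$.
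This predicts each of the first $k$ copies with error
\[
  16\,\EE\,\tau_\gamma+\frac m{n_2}\le704\tau+\frac{64m^2}{n_1}+\frac m{n_2}.
\]
Since $n_1\ge n/16$ and $n_2\ge n/8$, Lemma~\ref{lem:ideal}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for bosons]
Permute the batch at random, test the first $T=\lceil\frac{3000}{\eps^2}\log\frac1\delta\rceil$ blocks of four copies, and accept if all of them pass.
Conclude as for fermions, using Lemma~\ref{lem:sample} and Theorem~\ref{thm:bosons}.
\end{proof}

The lower bound on the batch size reduces to a lower bound for tomography; compare~\cite{Chen}.
We give a short proof by Assouad's method.

\begin{proposition}\label{prop:lower-b}
Proposition~\ref{prop:lower-f} also holds for bosons.
\end{proposition}
\begin{proof}
Let $K$ be a large constant, take $c$ so small that $K\eps\le\frac12$, and put $\beta=K\eps/m$.
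For a symmetric $m\times m$ matrix $X$ with entries $\pm1$, the matrix $\Sigma_X=I+\beta X$ has spectrum in $[\frac12,\frac32]$.
Let $|\phi_X\rangle$ be the square root of the centered normal density with covariance $\Sigma_X$. Then
\[
  |\langle\phi_X|\phi_{X'}\rangle|^2=\frac{\sqrt{\det\Sigma_X\det\Sigma_{X'}}}{\det\frac12(\Sigma_X+\Sigma_{X'})}.
\]
On this range of matrices, the Hessian of $-\log\det$ is bounded above and below by absolute positive constants.
Also $\beta\|X-X'\|_2\le1$.
So the squared trace distance $1-|\langle\phi_X|\phi_{X'}\rangle|^2$ is $\Theta(\beta^2\|X-X'\|_2^2)$.

Let $\rho$ purify the uniform mixture of the states $\phi_X^{\ot n}$.
If the claim fails, Lemma~\ref{lem:ideal}(ii) estimates $\phi_X$ from $n-1$ copies with mean squared trace distance at most $2\eps^2$.
Rounding to the nearest state of the family at most doubles the distance.
This gives an estimate $\hat X$ with $\EE\|\hat X-X\|_2^2=O(m^2/K^2)$.

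On the other hand, $n\beta^2\le cK^2$.
For small $c$, flipping one symmetric pair of entries of $X$ therefore changes $\phi_X^{\ot(n-1)}$ by at most $\frac12$ in trace distance.
So each entry of $\hat X$ is wrong with probability at least $\frac14$, and $\EE\|\hat X-X\|_2^2\ge m^2$.
For large $K$, this is a contradiction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BCWW} J.~Bri\"et, D.~Castro-Silva, M.~Walter and F.~Witteveen. Testing bosonic and fermionic Gaussian states with a constant number of copies. arXiv:2610.06794, 2026.
\bibitem{Iyer} V.~Iyer, B.~O'Gorman, O.~Parekh, K.~Thompson and A.~Zhao. Optimal testing of fermionic and bosonic Gaussian states. arXiv:2609.39113, 2026.
\bibitem{Rad} M.~Yaghubi Rad, R.~Puig, S.~Hassanandani, L.~Coffman, J.~Eisert, C.~Bravo-Prieto and A.~A.~Mele. Testing quantum Gaussianity with constant sample complexity. arXiv:2609.40270, 2026.
\bibitem{WL} M.~West and M.~Larocca. Fermionic Gaussianity can be tested with mode-independent sample-complexity. arXiv:2610.02050, 2026.
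\bibitem{Girardi} F.~Girardi, F.~Witteveen, F.~A.~Mele, L.~Bittel, S.~F.~E.~Oliviero, D.~Gross and M.~Walter. Is it Gaussian? Testing bosonic quantum states. arXiv:2510.07305, 2025.
\bibitem{CCL} E.~A.~Carlen, M.~C.~Carvalho and M.~Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. \emph{Acta Math.} 191, 2003.
\bibitem{Maslen} D.~K.~Maslen. The eigenvalues of Kac's master equation. \emph{Math. Z.} 243, 2003.
\bibitem{CKMR} M.~Christandl, R.~K\"onig, G.~Mitchison and R.~Renner. One-and-a-half quantum de Finetti theorems. \emph{Comm. Math. Phys.} 273, 2007.
\bibitem{FKMO} O.~Fawzi, R.~Kueng, D.~Markham and A.~Oufkir. Learning properties of quantum states without the IID assumption. \emph{Nat. Commun.} 15, 2024.
\bibitem{ZH} H.~Zhu and M.~Hayashi. Efficient verification of pure quantum states in the adversarial scenario. \emph{Phys. Rev. Lett.} 123, 2019.
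\bibitem{Leverrier} A.~Leverrier. $\mathrm{SU}(p,q)$ coherent states and a Gaussian de Finetti theorem. \emph{J. Math. Phys.} 59, 2018.
\bibitem{STT} P.~Sierant, X.~Turkeshi and P.~S.~Tarabunga. Theory of the matchgate commutant. arXiv:2603.12392, 2026.
\bibitem{BSS} J.~Burkat, M.~Studzi\'nski and S.~Strelchuk. Exponential de Finetti theorems for fermionic Gaussian states. arXiv:2607.25779, 2026.
\bibitem{Chiribella} G.~Chiribella. On quantum estimation, quantum cloning and finite quantum de Finetti theorems. \emph{Proc. TQC}, 2010.
\bibitem{Knabe} S.~Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. \emph{J. Stat. Ph.} 52, 1988.
\bibitem{Caputo} P.~Caputo. On the spectral gap of the Kac walk and other binary collision processes. \emph{ALEA} 4, 2008.
\bibitem{KKN} M.~Kaluba, D.~Kielak and P.~W.~Nowak. On property (T) for $\mathrm{Aut}(F_n)$ and $\SL_n(\mathbb Z)$. \emph{Ann. of Math.} 193, 2021.
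\bibitem{FDTR} M.~Foss-Feig, A.~J.~Daley, J.~K.~Thompson and A.~M.~Rey. Steady-state many-body entanglement of hot reactive fermions. \emph{Phys. Rev. Lett.} 109, 2012.
\bibitem{GS} A.~Gily\'en and O.~Sattath. On preparing ground states of gapped Hamiltonians: an efficient quantum Lov\'asz local lemma. \emph{Proc. FOCS}, 2017.
\bibitem{Oliveira} R.~I.~Oliveira. On the convergence to equilibrium of Kac's random walk on matrices. \emph{Ann. Appl. Probab.} 19, 2009.
\bibitem{WHLB} K.~Wan, W.~J.~Huggins, J.~Lee and R.~Babbush. Matchgate shadows for fermionic quantum simulation. \emph{Comm. Math. Phys.} 404, 2023.
\bibitem{nogo} M.~West, D.~Garc\'ia-Mart\'in, N.~L.~Diaz, M.~Cerezo and M.~Larocca. No-go theorems for sublinear-depth group designs. Preprint, 2025.
\bibitem{GW} R.~Goodman and N.~R.~Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
\bibitem{BHH} F.~G.~S.~L.~Brand\~ao, A.~W.~Harrow and M.~Horodecki. Local random quantum circuits are approximate polynomial-designs. \emph{Comm. Math. Phys.} 346, 2016.
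\bibitem{BenHamou} A.~Ben-Hamou. Mixing time of a matrix random walk generated by elementary transvections. Preprint, 2025.
\bibitem{Kassabov} M.~Kassabov. Kazhdan constants for $\SL_n(\mathbb Z)$. \emph{Internat. J. Algebra Comput.} 15, 2005.
\bibitem{MCT} F.~de Melo, P.~\'Cwikli\'nski and B.~M.~Terhal. The power of noisy fermionic quantum computation. \emph{New J. Phys.} 15, 2013.
\bibitem{KV} M.~Kashiwara and M.~Vergne. On the Segal--Shale--Weil representations and harmonic polynomials. \emph{Invent. Math.} 44, 1978.
\bibitem{Hua} L.~K.~Hua. \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}. American Mathematical Society, 1963.
\bibitem{Chen} S.~Chen, F.~A.~Mele, M.~Fanizza, A.~Li, Z.~Mann, H.-Y.~Huang, Y.~Chen and J.~Preskill. What resources are needed for optimal learning of bosonic Gaussian states? arXiv:2603.18136, 2026.
\end{thebibliography}

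\end{document}
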